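# Linearly Controllable Systems Whose Tracking Problem Reduces Globally and Causally to Regulation Are Fully Actuated up to Dynamic Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many geometric tracking controllers rest on a globally defined error which, after feedback, obeys the equations of the plant itself. We determine, up to dynamic equivalence, the smooth nonlinear systems that have such an error. We assume a connected state-input manifold, an equilibrium with controllable linearization, and an error that is a diffeomorphism of the state space at each instant. For references near the equilibrium, the error must vary smoothly and be initialized from finitely many derivatives of the reference. We prove that the equilibria then form a manifold $Q$ whose dimension is the number of inputs, and that the system has a singularity-free flat output matching its trajectories one-to-one with all smooth curves in $Q$. The system is thus equivalent to a fully-actuated mechanical system on $Q$. Errors generated by a Lie group action, with constant lifts of constant references, give exactly the homogeneous spaces. We deduce that no such reduction exists, even after a dynamic equivalence, for the quadrotor or for an underactuated mechanical system on a closed manifold.

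## I. Introduction

A tracking controller must work for every reference that a planner may supply. The design is much easier when a change of variables turns all of these problems into the stabilization of one equilibrium of one time-invariant system. For a linear system, subtracting the reference accomplishes this.

For fully-actuated mechanical systems, energy shaping solves the resulting regulation problem almost globally [2], so the task is to find a global substitute for subtraction. Group multiplication serves this purpose in [3], and error maps on compact manifolds are considered in [4]. Welde and Kumar [1] show that a transitive group action suffices. They ask on which manifolds tracking can be reduced to regulation in a global sense, and they point to underactuated systems as a further goal.

Less is known without full actuation. Symmetry can remove the reference *state* from the error dynamics, but the reference *input* generally remains [5]–[7]. Differential flatness gives reference-independent error dynamics after dynamic extension [8], but only within the domain of a flat output, and flat outputs commonly have singularities [9], [10]. In observer design, van Goor and Mahony [11] prove a converse theorem: a controllable system has a synchronous error only if it comes from a Lie group action. Their two trajectories share one input. In tracking the inputs differ and feedback is available, so the relevant transformation groups are infinite-dimensional. This leads to the following question.

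> *Which control systems, fully actuated or not, admit a global reduction of tracking to regulation?*

We answer it up to dynamic equivalence, for reductions that are smooth and causal and whose regulation problem is linearly controllable (Definition 4). Every such system is equivalent to a fully-actuated mechanical system, whose configuration manifold is the set of equilibria of the plant. We assume no mechanical structure, local flatness, analyticity, genericity, or compactness. For the group-based errors of Corollary 2, the answer is the class of fully-actuated systems on homogeneous spaces, which is a converse to the construction in [1]. The theorem also gives topological obstructions for systems that are locally flat everywhere.

## II. Mathematical Background

Manifolds are smooth, Hausdorff, second countable, and without boundary. Maps and curves are smooth, and a family of maps is smooth if it is jointly smooth. We write $T^kM$ for the manifold of $k$-jets at $t=0$ of curves in $M$, and $j^k_tx$ for the jet of $x(t+\cdot)$.

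An injectively immersed submanifold $S\subseteq X$ is *initial* if every smooth map into $X$ with values in $S$ is smooth into $S$. Embedded submanifolds and leaves of foliations are initial. A subset carries at most one initial structure.

### A. Control Systems and Dynamic Equivalence

**Definition 1.** A *control system* on $M$ is a connected initial submanifold $\mathcal V\subseteq TM$ whose projection to $M$ is a surjective submersion. It has $m=\dim\mathcal V-\dim M$ *inputs*. A *trajectory* is a curve with $\dot x(t)\in\mathcal V$. An *equilibrium* is a point $x$ whose zero vector $0_x$ lies in $\mathcal V$.

Locally this is a system $\dot x=f(x,u)$ with $\partial f/\partial u$ injective, and open input constraints are allowed. Systems are assumed embedded, except for the auxiliary ones in Section III-C.

For $k\ge1$, the $k$-jets of trajectories form a connected initial submanifold $\mathcal V^k\subseteq T^kM$, with local coordinates $(x,u,\dots,u^{(k-1)})$. Each projection $\mathcal V^{k+1}\to\mathcal V^k$ is an affine bundle.

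**Definition 2** (a global form of [8]). An *operator* from $\mathcal V$ to $\mathcal V'$ is a map of trajectories $x\mapsto x'$ of the form $x'(t)=\varphi(j^k_tx)$, with $\varphi$ smooth on all of $\mathcal V^k$. Two systems are *dynamically equivalent* if there are mutually inverse operators between them. A system is *globally flat over $Q$* if it is dynamically equivalent to the system $TQ$ on $Q$, whose trajectories are all curves in $Q$.

**Example 1** (*Full Actuation*). A fully-actuated mechanical system on a connected manifold $Q$ has state space $TQ$. Its trajectories are the derivatives of arbitrary curves in $Q$, whatever its metric and external forces. It is therefore globally flat over $Q$.

**Example 2** (*Mixed Actuation*). Let $G$ be a connected Lie group and $\mathfrak p\subseteq\mathfrak g$ a subspace. On $G\times\mathfrak g/\mathfrak p$, consider the system $g^{-1}\dot g\equiv\eta \pmod{\mathfrak p}$, with $\dot\eta$ free. If $\mathfrak p$ is not a subalgebra, the input distribution is not involutive, so the system is not even locally linearizable by static feedback.

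### B. Orbits and Foliations

An *isotopy* of a manifold is a smooth family $h^\epsilon$ of diffeomorphisms, for $|\epsilon|<\epsilon_0$, with $h^0=\mathrm{id}$.

**Orbit Theorem** (Stefan [12]). *Let $\mathcal H$ be the group generated by the members of a collection of isotopies. Each orbit of $\mathcal H$ is a connected initial submanifold. Its tangent spaces are spanned by the vector fields $(\partial_\epsilon h^\epsilon)\circ(h^\epsilon)^{-1}$ and their pushforwards under $\mathcal H$.*

We use two consequences.

- **(O1)** For each point $z$ there is a smooth finite-dimensional family $\rho(a)\in\mathcal H$, with $\rho(0)=\mathrm{id}$, such that $a\mapsto\rho(a)z$ is a submersion into the orbit at $a=0$. To obtain it, compose finitely many recentered and conjugated isotopies.
- **(O2)** An integral curve of a vector field tangent to *every* orbit stays in one orbit. Indeed, the set of times it spends in any given orbit is open.

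A foliation $\mathcal F$ of $M$, defined by local submersions $\pi$, induces a foliation $\mathcal F^k$ of $T^kM$, defined by the maps $T^k\pi$. The leaf of $\mathcal F^1$ through $0_x$ is the tangent bundle of the leaf through $x$. A set is *saturated* if it is a union of leaves, and a map is *basic* if it is constant on leaves.

## III. Global Reductions and Their Foliations

### A. Reducing Tracking to Regulation

**Definition 3.** A *symmetry* of $\mathcal V$ is a smooth family $\Phi_t$ of diffeomorphisms of $M$, for $t$ near $0$, such that each map

$$w_x\mapsto \mathrm d\Phi_t(w_x)+\partial_t\Phi_t(x)$$

takes $\mathcal V$ onto $\mathcal V$. It is a *lift* of a trajectory $r$, relative to an equilibrium $o$, if $\Phi_t(o)=r(t)$ for $t$ near $0$.

Given a lift of the reference, the tracking error is

$$e(t)=\Phi_t^{-1}\big(x(t)\big).\tag{1}$$

It is a trajectory exactly when $x$ is, and it equals $o$ exactly when $x=r$.

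**Definition 4.** A system is *reducible* if it has an equilibrium $o$ with the following properties.

- **(R1)** Every trajectory defined near $t=0$ has a lift.
- **(R2)** Every smooth one-parameter family of trajectories $r^\epsilon$ with $r^0\equiv o$ has, for small $\epsilon$ and $t$, a smooth family of lifts $\Phi^\epsilon$.
- **(R3)** There is an integer $N\ge0$ such that, whenever $j^N_0r^\epsilon$ is independent of $\epsilon$, the lifts in (R2) can be chosen with $\Phi_0^\epsilon$ independent of $\epsilon$.
- **(R4)** The linearization at $o$ is controllable.

**Remark 1** (*Scope*). Lifts must be global in the state, but are required only for a short time. Smooth dependence is required only near one constant reference, so the discontinuities in the choice of lift discussed in [1] are allowed.

Condition (R3) is our causality requirement. It holds if the error is computed from finitely many derivatives of the reference and from a memory, of any dimension, initialized from finitely many such derivatives. The horizontal lifts of [1], initialized by a local section, are of this kind.

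If the plant has an equilibrium, one may also let the error obey some other fixed system. Composing with the inverse of the error map of that equilibrium returns us to (1).

**Example 1** (*continued*). Fix $q_0\in Q$. Near any point of $Q$ there is a smooth family of diffeomorphisms $\sigma(y)$ with $\sigma(y)(q_0)=y$: move $q_0$ to that point, then apply cut-off coordinate translations. For a reference $q_d$, put $\phi_t=\sigma(q_d(t))$ and

$$\Phi_t(v_q)=\mathrm d\phi_t(v_q)+\partial_t\phi_t(q).\tag{2}$$

These lifts show that the system is reducible, with $N=0$. If a Lie group $G$ acts transitively on $Q$, we may take $\sigma$ to be a local section of $G\to Q$. Then (2) is given by the action of $TG$ on $TQ$, and (1) is the error of [1].

**Example 2** (*continued*). This system is also reducible. For a reference $g_d$ with body velocity $\xi_d$, a lift is

$$\Phi_t(g,\eta)=\big(g_d\,g,\ \eta+\mathrm{Ad}_{g^{-1}}\xi_d \bmod\mathfrak p\big).$$

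For the rest of this section and the next, $\mathcal V$ is a reducible system on $M$, and $n=\dim M$. Time-dependent maps and vector fields are treated as germs at $t=0$, global on $M$. Symmetries form a group under composition at each time, and they act on each $T^kM$ through their action on curves.

Let $\mathcal G$ be the normal subgroup generated by the members of all smooth one-parameter families of symmetries through the identity. In (R2) and (R3), we may replace $\Phi^\epsilon$ by $\Phi^\epsilon(\Phi^0)^{-1}$ and so assume $\Phi^0=\mathrm{id}$.

**Proposition 1.** *Each $\mathcal V^k$ is an orbit of $\mathcal G$.*

*Proof.* Every tangent vector to $\mathcal V^k$ at the constant jet $j^k_0o$ comes from a family of trajectories, obtained by perturbing the initial state and applying a polynomial input. By (R2), it is the velocity of an isotopy in $\mathcal G$. Conjugating by the lifts in (R1) gives the same statement at every point of $\mathcal V^k$. The orbits in the connected manifold $\mathcal V^k$ are therefore open, so there is only one. ∎

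### B. An Invariant Flag of Foliations

In static feedback linearization, one assumes that a certain flag of distributions is involutive [13]. Here we obtain an involutive flag from causality.

A time-dependent vector field $Y$ on $M$ induces the vector field

$$\widehat Y_t=Y_t^{T}+(\partial_tY)_t^{V}\tag{3}$$

on $TM$, where $T$ and $V$ denote the tangent and vertical lifts. In coordinates $(x,w)$, it has components $(Y,\ \partial_xY\,w+\partial_tY)$. This construction commutes with brackets, with $\partial_t$, and with pushforward by time-dependent diffeomorphisms.

Let $\mathfrak S$ consist of those $Y$ for which $\widehat Y_t$ is tangent to *all* $\mathcal G$-orbits in $TM$, for all small $t$. This is a Lie algebra, closed under $\partial_t$ and under pushforward by $\mathcal G$. Time shifts of symmetries are symmetries. Hence $\mathfrak S$ contains $\partial_\epsilon\Phi^\epsilon|_{\epsilon=0}$ for every smooth family of symmetries through the identity. Define

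$$\mathfrak N_0=\{Y\in\mathfrak S: Y_0=0\},\qquad \mathfrak N_{i+1}=\mathfrak N_i+\partial_t\mathfrak N_i,$$

$$D_i(x)=\{Y_0(x):Y\in\mathfrak N_i\}.$$

**Proposition 2.** *The $D_i$ are involutive distributions of constant rank, invariant under $\mathcal G$, and*

$$0=D_0\subseteq D_1\subseteq\dots\subseteq D_s=TM,\qquad s=N+n.$$

*Proof.* The space $\mathfrak N_0$ is a $\mathcal G$-invariant ideal of $\mathfrak S$. The identity

$$[Z,\partial_tY]=\partial_t[Z,Y]-[\partial_tZ,Y]$$

shows inductively that each $\mathfrak N_i$ is an ideal. For $\Phi\in\mathcal G$, the field $W=\partial_t\Phi\circ\Phi^{-1}$ lies in $\mathfrak S$, since it is the velocity of $\Phi_{t+\epsilon}\Phi_t^{-1}$. Hence the identity

$$\Phi_*\partial_tY=\partial_t(\Phi_*Y)+[W,\Phi_*Y]$$

shows inductively that each $\mathfrak N_i$ is $\mathcal G$-invariant.

Thus $D_i$ is invariant. It has constant rank because $\mathcal G$ is transitive on $M$, and it is involutive because it is spanned by a Lie algebra of vector fields.

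Choose coordinates with $o=0$ and $f(0,0)=0$, and let $(A,B)$ be the linearization. Start at $o$ and apply the input $\epsilon t^Nv$, where $v\in\mathbb R^m$. These trajectories all have the same $N$-jet at $t=0$. By (R2) and (R3), differentiating their lifts in $\epsilon$ gives $Y\in\mathfrak N_0$ for which $z(t)=Y_t(o)$ solves

$$\dot z=Az+t^NBv,\qquad z(0)=0.$$

Therefore

$$N!\,A^\ell Bv=z^{(N+1+\ell)}(0)\in D_{N+1+\ell}(o).$$

By (R4), $D_{N+n}(o)=T_oM$. ∎

Let $\mathcal F_i$ be the foliation tangent to $D_i$.

### C. A Chain of Relaxed Systems

The leaf spaces of these foliations need not be manifolds. In Example 2, with $G$ a two-torus and $\mathfrak p$ an irrational line, $D_1$ is the input distribution and its leaves are dense. We therefore remain on $M$ and enlarge the system, instead of passing to a quotient.

An *$i$-slide* is a smooth family $b^\epsilon_t$ of diffeomorphisms with $b^0_t=\mathrm{id}$ and with $\partial_\epsilon b^\epsilon_t$ tangent to $D_i$. Let $\mathcal B_i$ be the group of time-dependent diffeomorphisms generated by the members of all $i$-slides. Its orbits in $T^kM$ are the leaves of $\mathcal F_i^k$, as one sees using cut-off leafwise coordinate fields multiplied by powers of $t$.

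The group $\mathcal G$ normalizes $\mathcal B_i$. Put

$$\mathcal G_i=\mathcal B_i\mathcal G,\qquad \mathcal V_i=\mathcal G_i\cdot0_o\subseteq TM,\qquad Q_i=\{x:0_x\in\mathcal V_i\}.$$

Then $\mathcal V=\mathcal V_0\subseteq\mathcal V_1\subseteq\dots\subseteq\mathcal V_s=TM$.

**Proposition 3.** *Each $\mathcal V_i$ is a control system, and:*

1. *$\mathcal V_i$ is invariant under fiberwise translation by $D_{i+1}$;*
2. *each $\mathcal V_i^k$ is an orbit of $\mathcal G_i$;*
3. *$Q_i$ is an $\mathcal F_i$-saturated initial submanifold of $M$, of dimension $\dim\mathcal V_i-n$.*

*Proof.* By the Orbit Theorem, $\mathcal V_i$ is connected and initial. Its projection to $M$ is a surjective submersion, by equivariance and because it contains $\mathcal V$.

At every $w\in TM$ we have

$$T_w(\mathcal G_iw)=T_w(\mathcal Gw)+T_w\mathcal F_i^1.\tag{4}$$

Indeed, the right side is spanned by the velocities of the generating isotopies, and it is $\mathcal G$-invariant. It is also invariant under slides. This is because the velocity of an isotopy in $\mathcal G$ preserves $\mathcal F_i^1$, so its normal component is unchanged by a leafwise isotopy. Thus (4) follows from the Orbit Theorem.

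(1) Let $Y\in\mathfrak N_i$. Since $Y_0$ is a section of $D_i$, both $Y_0^T$ and $Y_0^V$ are tangent to $\mathcal F_i^1$. By (3) and (4), the fields $Y_0^V$ and

$$(\partial_tY)_0^V=\widehat Y_0-Y_0^T$$

are tangent to every $\mathcal G_i$-orbit. By (O2), their flows preserve $\mathcal V_i$ for all time. These flows are fiberwise translations, in directions that span $D_{i+1}$.

(2) The case $i=0$ is Proposition 1. Suppose the claim holds for $i$, and let $x$ be a trajectory germ of $\mathcal V_{i+1}$. After applying an element of $\mathcal B_{i+1}$, we may assume $c=\dot x(0)\in\mathcal V_i$. Let $\pi$ be the projection of a foliation chart for $\mathcal F_{i+1}$ at $x(0)$.

Since $\mathcal V_{i+1}$ is saturated, $\mathrm d\pi$ maps a neighborhood of $c$ in it submersively onto a submanifold. By (4), the restriction to $\mathcal V_i$ is still a submersion at $c$. So there is a curve $w(t)\in\mathcal V_i$ with $w(0)=c$ and $\mathrm d\pi(w)=\mathrm d\pi(\dot x)$.

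The base curve $y$ of $w$ satisfies $\pi\circ y=\pi\circ x$, and hence $\dot y-w\in D_{i+1}$. By (1), $y$ is a trajectory of $\mathcal V_i$. The $k$-jets of $x$ and $y$ lie on the same leaf of $\mathcal F_{i+1}^k$, so the claim follows for $i+1$.

(3) We have $\mathfrak N_s\subseteq\mathfrak N_0+\partial_t\mathfrak S$ and $D_s=TM$. Thus every vector in $T_xM$ equals $(\partial_tY)_0(x)$ for some $Y\in\mathfrak S$. This vector is the vertical component of $\widehat Y_0(0_x)$, so $\mathcal V_i$ is transverse to the zero section.

It follows that $Q_i$ is embedded in $\mathcal V_i$ with codimension $n$, and hence is initial in $M$. It is saturated because time-independent slides preserve both $\mathcal V_i$ and the zero section. ∎

## IV. Global Flatness

We can now state the main result.

**Theorem 1.** *Let $\mathcal V$ be a control system with $m$ inputs that is reducible in the sense of Definition 4. Then its equilibria form a connected $m$-dimensional manifold $Q$, and $\mathcal V$ is globally flat over $Q$, by operators that fix the constant curves. In particular, $\mathcal V$ is dynamically equivalent to a fully-actuated mechanical system on $Q$.*

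**Remark 2.** The last relaxed system, $\mathcal V_s=TM$, is trivially flat, and we descend the chain from there. At each stage, we deform a velocity to zero by slowing down the current flat output. We then follow this deformation with symmetries of the original system. The symmetries are chosen using only information transverse to the leaves, and this is what makes the resulting operator invertible.

The following lemma, proved in the Appendix, supplies the symmetries. Its leaves are those of $\mathcal F_i^k$ and $\mathcal F_i^1$.

**Lemma 1.** *Let $c_\lambda:\mathcal V_i^k\to\mathcal V_i$, $\lambda\in\mathbb R$, be a smooth family of maps taking leaves into leaves. There is a smooth family $\Psi_\lambda(z)\in\mathcal G$, for $\lambda\in[0,1]$ and $z\in\mathcal V_i^k$, such that:*

1. *$\Psi_\lambda$ is basic, and $\Psi_0=\mathrm{id}$;*
2. *$\Psi_\lambda(z)^{-1}c_\lambda(z)$ lies on the leaf of $c_0(z)$;*
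3. *$\Psi_\lambda(z)=\mathrm{id}$ whenever $c_\lambda(z)$ is independent of $\lambda$.*

*Proof of Theorem 1.* Call a smooth homotopy of curves $x_\lambda(t)$ an *$i$-homotopy* if $\partial_\lambda x_\lambda(t)\in D_i$, and write $x_0\sim_ix_1$ in that case. At each time, the jets of these curves stay on one leaf. Hence $i$-homotopies preserve the class of trajectories of $\mathcal V_i$ and the class of curves in $Q_i$.

We prove the following statement by descending induction.

> $(P_i)$ There are mutually inverse operators $F$, from curves in $Q_i$ to trajectories of $\mathcal V_i$, and $H$, in the opposite direction. Both fix constant curves and take $i$-homotopies to $i$-homotopies.

The identity operators give $(P_s)$. Assume $(P_i)$ for some $i\ge1$.

*Step 1: Slowing down.* For a trajectory $x$ of $\mathcal V_i$, put $q=Hx$ and $q^\lambda(\tau)=q(\lambda\tau)$. Define

$$c_\lambda(j_0^kx)=\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=0}(Fq^\lambda)(\tau).\tag{5}$$

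For large $k$, this is a well-defined smooth family of maps $\mathcal V_i^k\to\mathcal V_i$, with

$$c_0(j^k_tx)=0_{q(t)},\qquad c_1(j^k_tx)=\dot x(t).\tag{6}$$

Two jets on one leaf are related by finitely many slides. The operators $H$ and $F$ preserve $i$-homotopies, as does time rescaling. So each $c_\lambda$ takes leaves into leaves.

Take $\Psi_\lambda$ from Lemma 1. Let $g[x](t)$ be the diffeomorphism of $M$ obtained by evaluating the symmetry $\Psi_1(j^k_tx)$ at its own time zero. It preserves every $D_\ell$. Since $\Psi_1$ is basic,

$$x\sim_iy\quad\Longrightarrow\quad g[x]=g[y].\tag{7}$$

Define new operators, pointwise in time, by

$$H'x=g[x]^{-1}(x),\qquad F'q=g[Fq](q).\tag{8}$$

*Step 2: Invertibility.* Consider

$$w_\lambda(t)=\Psi_\lambda(j^k_tx)^{-1}\,c_\lambda(j^k_tx).\tag{9}$$

As $\lambda$ varies, this vector stays on the leaf of $0_{(Hx)(t)}$. By (6), its base point is therefore an $i$-homotopy that gives

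$$Hx\sim_iH'x.\tag{10}$$

In particular, $H'x$ is a curve in $Q_i$. Applying $F$ to (10) gives $x\sim_iFH'x$. By (7),

$$F'H'x=g[x]\big(g[x]^{-1}(x)\big)=x.$$

Conversely, let $q$ be a curve in $Q_i$, and put $x=Fq$. Then (10) reads $q\sim_ig[x]^{-1}(x)$. Applying $g[x]$ gives $F'q\sim_ix$. Thus $F'q$ is a trajectory of $\mathcal V_i$, and $g[F'q]=g[x]$ by (7). It follows that $H'F'q=q$.

*Step 3: Restriction.* The vector $w_1(t)$ lies on the leaf of a zero vector, so it belongs to $D_i$. Its base point is $(H'x)(t)$. The system $\mathcal V_{i-1}$ is invariant under $\mathcal G$ and, by Proposition 3, under translation by $D_i$. Hence

$$\dot x(t)\in\mathcal V_{i-1}\iff w_1(t)\in\mathcal V_{i-1}\iff (H'x)(t)\in Q_{i-1}.$$

So $H'$ and $F'$ restrict to inverse bijections between trajectories of $\mathcal V_{i-1}$ and curves in $Q_{i-1}$. The restrictions are smooth operators, because all the submanifolds involved are initial.

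They fix constant curves by Lemma 1(3). An $(i-1)$-homotopy is also an $i$-homotopy, so the diffeomorphisms in (8) do not change along it. These diffeomorphisms preserve $D_{i-1}$, so $H'$ and $F'$ preserve $(i-1)$-homotopies. This proves $(P_{i-1})$.

Statement $(P_0)$ is the required equivalence. The manifold $Q=Q_0$ has dimension $m$ by Proposition 3. It is connected because $H$ maps the connected manifold $\mathcal V^k$ onto it. The last assertion follows from Example 1. ∎

**Corollary 1** (Classification). *A control system is dynamically equivalent to a reducible one if and only if it is globally flat. Two reducible systems are dynamically equivalent if and only if their manifolds of equilibria are diffeomorphic, and every connected manifold occurs.*

*Proof.* Operators take constant curves to constant curves. An equivalence of reducible systems thus restricts to a diffeomorphism between their manifolds of equilibria. The remaining claims follow from Theorem 1 and Example 1. ∎

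## V. Specialization to Group Actions and Mechanical Systems

Call a reduction *group-based* if some Lie group $G$ acts smoothly on the state space, the lifts have the form $\Phi_t(x)=g(t)\cdot x$, and $g$ can be taken constant when the reference is constant.

**Corollary 2** (Homogeneous Spaces). *A control system is dynamically equivalent to one with a group-based reduction if and only if it is dynamically equivalent to a fully-actuated mechanical system on a homogeneous space.*

*Proof.* Sufficiency is shown in Example 1. For necessity, Theorem 1 leaves only the homogeneity of $Q$ to be checked.

Let $G_0$ be the subgroup of elements of $G$ whose differentials preserve $\mathcal V$. It preserves $Q$, and the constant lifts show that it is transitive on $Q$. Since $\mathcal V$ is embedded, $Q$ is locally closed in $M$. The closure of $G_0$ preserves the closed sets $\overline Q$ and $\overline Q\setminus Q$. It is therefore a Lie group acting smoothly and transitively on $Q$. ∎

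The homogeneous space need not carry an invariant metric. That additional assumption is used in [1] for the controller and its convergence analysis.

**Corollary 3** (Obstructions). *Let $\mathcal V$ be dynamically equivalent to a reducible system, and let $Q$ be its set of equilibria. Then:*

1. *the inclusion $\iota:Q\to\mathcal V$, $x\mapsto0_x$, is a homotopy equivalence;*
2. *any two states are joined by a trajectory of any prescribed positive duration.*

*Proof.* By Corollary 1, the system is globally flat, with operators $F$ and $H$. Restricting them to constant curves identifies the flat output manifold with $Q$ (compare [14]).

The projection $p:\mathcal V^k\to\mathcal V$ is a homotopy equivalence, being a composition of affine bundles. The inclusion $\iota^k:Q\to\mathcal V^k$ of constant jets satisfies $H\iota^k=\mathrm{id}$ and $p\iota^k=\iota$. Formula (5) is a homotopy from $p\iota^kH$ to $p$. Hence $\iota^kH$ is homotopic to the identity, which proves (1).

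For (2), choose a trajectory germ through each state. Join their flat outputs by a curve in $Q$ with these germs at the prescribed times, and apply $F$. ∎

**Corollary 4** (Closed Configuration Manifolds). *Consider a mechanical system*

$$\nabla_{\dot q}\dot q\in R(\dot q)+\mathcal D_q$$

*on a closed connected manifold $C$, where $R$ is any smooth force term and $\mathcal D\subseteq TC$ is the input subbundle. It is dynamically equivalent to a reducible system if and only if $\mathcal D=TC$.*

*Proof.* Sufficiency is Example 1. For necessity, note that $\mathcal V$ is an affine bundle over $TC$, so it is homotopy equivalent to $C$. Dynamic equivalence preserves the number of inputs [8]. Corollary 3 then makes $C$ homotopy equivalent to a manifold of dimension $\operatorname{rank}\mathcal D$. Since $H_{\dim C}(C;\mathbb Z/2)\ne0$, this rank is at least $\dim C$. ∎

## VI. Applications of the Results

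**Example 3** (*The Quadrotor*). Consider a rigid body with position $p$, attitude $R$, arbitrary torques, and translational dynamics

$$\ddot p=aRe_3-\mathrm g\,e_3,\qquad a>0,$$

where $\mathrm g>0$. Positive thrust excludes free fall, and the system is locally flat along every trajectory. A local flat output consists of $p$ and the fiber coordinate of a local trivialization of $SO(3)\to\mathbb S^2$ [10].

However, $\mathcal V$ is homotopy equivalent to $SO(3)$, while the hovering states form $Q=\mathbb R^3\times\mathbb S^1$. Their fundamental groups are $\mathbb Z/2$ and $\mathbb Z$. By Corollary 3, no system dynamically equivalent to the quadrotor is reducible. Changing the symmetry group, enlarging the memory, or adding integrators to the inputs cannot remove this obstruction.

**Example 4** (*The Flexible-Joint Robot*). Take the model of [15] with linear springs, link angles $q\in\mathbb T^m$, and joint deflections in $\mathbb R^m$. Its state is globally described by $(q,\dot q,\ddot q,q^{(3)})$, and $q^{(4)}$ can be assigned freely. Subtracting the reference in these variables gives a reduction, with $Q\cong\mathbb T^m$. Thus an underactuated system can be reducible when its configuration manifold is not compact.

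**Example 5** (*A One-Sided Rate Limit*). The causality condition cannot be dropped. Consider $\dot x>-1$ on $\mathbb R$, with $o=0$. Extend a reference germ to a compactly supported function $r$ with $\dot r>-1$, and put

$$\Phi_t(x)=x+r(x+t).$$

In the variable $x+t$, this is a time-independent increasing diffeomorphism. It is therefore a lift of $r$. Using a fixed cutoff for small references gives (R2), and (R4) is clear.

The system violates Corollary 3(2), so it is not dynamically equivalent to any reducible system and is not globally flat. These lifts use the future of the reference, and only (R3) fails.

## VII. Discussion

Global linearization theorems such as [16] start from local integrability conditions and add completeness assumptions. The geometric flat outputs of [10] are constructed under sufficient conditions on a mechanical system with symmetry. Local links between large symmetry algebras and de-prolongation appear in [17], and [18] uses symmetry to construct dynamic linearizations. Theorem 1 obtains both integrability and a global parametrization from the existence of a tracking error. To our knowledge, no earlier result does so.

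The passage to an equivalent system in Corollary 1 is necessary. The systems

$$\dot x_1=u_1,\qquad \dot x_2=x_3+h(u_1),\qquad \dot x_3=u_2$$

are globally flat for every smooth $h$. For $h(u)=u^2/2$, the system is reducible, with lifts

$$\Phi_t(e)=r+e+(0,\dot r_1,\ddot r_1)\,e_1.$$

For $h(u)=u^4$, it is not. Symmetries act affinely on velocities, so they cannot take a velocity with $u_1=0$, where the curvature of the velocity set vanishes, to one with $u_1\ne0$.

The results have three limits. First, they concern errors that are state-valued on one fixed, dynamically equivalent system; more general reference-dependent compensators are not covered. Second, the flat output is built with partitions of unity, may involve input derivatives, and need not be equivariant. Third, the obstructions rule out an exact global reduction, but they do not rule out almost global tracking by other means.

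## VIII. Conclusion

A smooth, causal, global reduction of tracking to a linearly controllable regulation problem forces the plant to have a global flat output, with values in its manifold of equilibria. That manifold classifies the plant up to dynamic equivalence. For group-based reductions, the systems obtained are exactly the fully-actuated ones on homogeneous spaces.

## Appendix

### A. Basic Partitions of Unity

For transversally complete foliations, the next lemma follows from Molino's structure theory [19]. We have isotopies rather than complete vector fields, so we give a direct proof.

**Lemma 2.** *Let $J$ be a foliated manifold. Suppose that for each $z\in J$ there is a smooth finite-dimensional family $\rho(a)$ of foliation-preserving diffeomorphisms, with $\rho(0)=\mathrm{id}$, such that $a\mapsto\rho(a)z$ is a submersion at $0$. Then every cover of $J$ by saturated open sets has a subordinate countable, locally finite, smooth, basic partition of unity.*

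*Proof.* We first show that a saturated open set $U$ containing a leaf $L$ contains $\overline L$. Let $y_\ell\in L$ converge to $y$, and use a family $\rho$ at $y$ to write $y_\ell=\rho(a_\ell)y$ with $a_\ell\to0$. For any $z\in L$, the points $\rho(a_\ell)^{-1}z$ lie on the leaf of $y$ and converge to $z$. That leaf therefore meets $U$, and so $y\in U$.

Next, fix $z\in U$, its leaf $L$, and a family $\rho$ at $z$. Consider the set of $y$ for which $a\mapsto\rho(a)y$ is transverse to the foliation at all $|a|\le\epsilon$. This set is open and saturated, and it contains $z$ for small $\epsilon$. Shrink $U$ to lie in it.

For small $\delta<\epsilon$, the set $O=\bigcup_{|a|<\delta}\rho(a)L$ is open and saturated. Choose a bump function $\chi\ge0$ supported in $|a|<\delta$, with $\chi(0)>0$, and put

$$f(y)=\int\chi(a)\,\mathbf 1_O\big(\rho(a)y\big)\,\mathrm da.$$

This function is basic and positive at $z$. Its support lies in the closed set

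$$\bigcup_{|a|,|a'|\le\delta}\rho(a)^{-1}\rho(a')\,\overline L.$$

For small $\delta$, all the points $\rho(a)^{-1}\rho(a')z$ lie in $U$. By the first paragraph, so does this closed set.

The function $f$ is smooth on $U$, and hence on $J$. Indeed, in a foliation chart, $\mathbf 1_O$ is a bounded measurable function of the transverse coordinates. By transversality, the transverse coordinates of $\rho(a)y$ can locally be used as some of the variables of integration. After a partition of unity in $a$ and this change of variables, $y$ enters only through a smooth, compactly supported density.

Finally, choose countably many such functions $f_\ell$, each supported in a member of the cover, whose positivity sets cover $J$. Let $\theta\ge0$ be smooth and positive exactly on $(0,\infty)$. The basic functions

$$f_\ell\prod_{\nu<\ell}\theta(1/\ell-f_\nu)$$

have locally finite supports and a positive sum. Dividing by that sum completes the proof. ∎

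### B. Proof of Lemma 1

Write $J=\mathcal V_i^k$. Let $I$ be an open interval and $O\subseteq J$ a saturated open set. Call a smooth family $\sigma:I\times O\to\mathcal G$ a *solution* if:

- it is basic in $z$;
- $\sigma(\lambda,z)^{-1}c_\lambda(z)$ stays on one leaf as $\lambda$ varies;
- $\sigma(\lambda,z)$ is independent of $\lambda$ whenever $c_\lambda(z)$ is.

For a solution, $\sigma(\lambda,z)\sigma(\mu,z)^{-1}$ takes the leaf of $c_\mu(z)$ to the leaf of $c_\lambda(z)$.

*Local solutions.* Fix $(\lambda_0,z_0)$, and let $d$ be the codimension of the leaves in $\mathcal V_i$. By (4) and (O1), there is a family $\rho(a)\in\mathcal G$, for $a$ near $0\in\mathbb R^d$ and with $\rho(0)=\mathrm{id}$, having the following property. For

$$\Gamma(a,\lambda,z)=\rho(a)^{-1}c_\lambda(z),$$

the class $[\partial_a\Gamma]$ in the normal bundle of the leaves is an isomorphism at $(0,\lambda_0,z_0)$.

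On the open set where it is an isomorphism, the curve $\Gamma(a(\lambda),\lambda,z)$ is tangent to the leaves exactly when

$$\frac{\mathrm da}{\mathrm d\lambda}=-[\partial_a\Gamma]^{-1}[\partial_\lambda\Gamma].\tag{11}$$

Each map $\Gamma(a,\lambda,\cdot)$ takes leaves into leaves. Its transverse coordinates are thus locally independent of the position of $z$ along a leaf. So both the domain and the right side of (11) depend on $z$ only through its leaf.

Solve (11) with $a(\lambda_0)=0$. The result is smooth and basic, and it exists on $I\times O$ for some interval $I\ni\lambda_0$ and some saturated neighborhood $O$ of $z_0$. It vanishes wherever $c_\lambda(z)$ is independent of $\lambda$. Hence $\sigma=\rho(a)$ is a solution.

*Gluing in $\lambda$.* Suppose $\sigma$ and $\sigma'$ are solutions over the same $O$, on intervals $(\alpha,\beta)$ and $(\alpha',\beta')$ with $\alpha<\alpha'<\beta<\beta'$. Choose $\gamma\in(\alpha',\beta)$ and a smooth function $\mu$ with $\mu(\lambda)=\lambda$ for $\lambda\le\gamma$ and $\mu(\lambda)\in[\gamma,\beta)$ for $\lambda\ge\gamma$. Extend $\sigma|_{\lambda\le\gamma}$ by

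$$\sigma'(\lambda,z)\,\sigma'(\mu(\lambda),z)^{-1}\,\sigma(\mu(\lambda),z),\qquad\lambda>\alpha'.$$

The two formulas agree on their overlap and define a solution on $(\alpha,\beta')\times O$. By compactness, every point of $J$ therefore has a saturated neighborhood with a solution on an interval containing $[0,1]$.

*Gluing in $z$.* We use the classical partition-of-unity argument for covering homotopies [20]. By Proposition 3(2) and (O1), Lemma 2 applies to $J$. Choose a basic partition of unity $\phi_1,\phi_2,\dots$, with each $\phi_\ell$ supported in the domain $O_\ell$ of a solution $\sigma_\ell$. Put $s_0=0$ and $s_\ell=\phi_1+\dots+\phi_\ell$, and define

$$\tau_\ell(\lambda,z)=\sigma_\ell\big(\lambda s_\ell(z),z\big)\,\sigma_\ell\big(\lambda s_{\ell-1}(z),z\big)^{-1}.$$

This is the identity off the support of $\phi_\ell$, so it extends smoothly to $J$. The locally finite product

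$$\Psi_\lambda(z)=\cdots\,\tau_2(\lambda,z)\,\tau_1(\lambda,z)$$

is smooth and basic, and it takes the leaf of $c_0(z)$ to the leaf of $c_\lambda(z)$. Every factor is the identity when $\lambda=0$, and also when $c_\lambda(z)$ is independent of $\lambda$. This proves all three assertions. ∎
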